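\documentclass[reprint,onecolumn,aip,jcp]{revtex4-2}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\n}{{\vec n}}
\newcommand{\w}{{\vec w}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\detn}{\operatorname{det}_{\vec n}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Asymptotically optimal width of one-hidden-layer neural network backflow states in second quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Zhao, and Zhang [arXiv:2511.04932] showed that neural network backflow (NNBF) with one hidden layer of $2^K$ neurons approximates every real wavefunction of $N$ electrons in $K$ spin-orbitals. We determine how far this width can be reduced for a single determinant with logistic activation and unrestricted real weights. Let $D=\binom KN$. When the numbers of electrons and holes both tend to infinity, $(1+o(1))D/(KN)$ neurons are necessary for universality and suffice for exact representation. When the filling $N/K$ stays away from $0$ and $1$, and $\epsilon$ stays away from $1$, the least width that reaches infidelity $\epsilon^2$ on every real state is
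\[
(1+o(1))\,\frac{D}{KN}\,\frac{\ln(1/\epsilon)}{\ln(N/\epsilon)} .
\]
A random real state needs the same width. At such fillings and any fixed accuracy, NNBF therefore approximates all real states with only $O(D/\ln N)$ parameters. The gain comes from the determinant, which can extract about $\log_2N$ additional bits from each output weight, and no more.
\end{abstract}

\maketitle

\section{Introduction}
A state of $N$ electrons in $K$ spin-orbitals has $D=\binom KN$ amplitudes, and variational methods try to describe it with fewer numbers. Configuration interaction, coupled cluster, and tensor network states all become exact once a size parameter is large enough. For neural network quantum states\cite{carleo}, the simplest such parameter is the width of the hidden layer. Among their fermionic versions, neural network backflow\cite{luo} (NNBF) has given very accurate molecular energies, and its accuracy is found to depend strongly on the width\cite{liu}.

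Let $X$ be the set of the $D$ occupation number vectors $\n\in\{0,1\}^K$ with $N$ electrons, where $1\le N<K$. For a $K\times N$ matrix $A$, let $\detn A$ be the determinant of the rows occupied in $\n$, taken in increasing order. The NNBF ansatz of width $h$ is
\begin{equation}
\Psi_{\mathrm{NNBF}}(\n)=\detn\Phi(\n),\qquad
\Phi(\n)=\sum_{\alpha=1}^{h}C_\alpha\,\sigma(b_\alpha+\w_\alpha^T\n),\label{eq:nnbf}
\end{equation}
with output weights $C_\alpha\in\RR^{K\times N}$ and hidden weights $b_\alpha\in\RR$, $\w_\alpha\in\RR^K$. Throughout, $\sigma(x)=1/(1+e^{-x})$, wavefunctions are real, and the weights may be arbitrarily large.

Li, Zhao, and Zhang\cite{lzz} recently proved universal approximation theorems for several ans\"atze in second quantization, including Eq.~\eqref{eq:nnbf} with $h=2^K$. Their proof gives each configuration its own neuron, so it also works with $h=D$. Only one of the $KN$ output weights of that neuron carries information about the target. This leaves open how many neurons are needed, and whether the determinant adds to the capacity of the network.

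To make the question precise, let $\MM_h\subset\RR^D$ be the set of vectors of the form \eqref{eq:nnbf}. It grows with $h$, and it is closed under multiplication by real numbers, since one column of $\Phi$ can be rescaled. For a normalized $\Psi$, put
\begin{equation}
e_h(\Psi)=\inf_{\Psi'\in\MM_h}\|\Psi-\Psi'\|,\qquad
h^*(\epsilon)=\min\{h:\ e_h(\Psi)\le\epsilon\ \text{for all normalized }\Psi\}.
\end{equation}
Then $e_h(\Psi)^2$ is the infimum of the infidelity, and $h^*(0)$ is the least width at which NNBF is universal in the sense of Ref.~\onlinecite{lzz}.

In this work, we show that $h^*(0)=(1+o(1))D/(KN)$ when $\min(N,K-N)\to\infty$. Our main result is that, for $N/K$ bounded away from $0$ and $1$ and $\epsilon$ bounded away from $1$,
\begin{equation}
h^*(\epsilon)=(1+o(1))\,\lambda(\epsilon)\,\frac{D}{KN},\qquad
\lambda(\epsilon)=\frac{\ln(1/\epsilon)}{\ln(N/\epsilon)},\qquad \lambda(0)=1.\label{eq:law}
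\end{equation}
Specifying a state to accuracy $\epsilon$ takes about $D\log_2(1/\epsilon)$ bits. Equation~\eqref{eq:law} says that each output weight can supply $\log_2(1/\epsilon)+\log_2N$ of them. Counting parameters thus gives the right width at $\epsilon=0$, but overestimates it by a factor of order $\ln N$ at fixed $\epsilon>0$.

We now relate this to earlier work. Hidden-fermion determinants are also known to be universal through a lookup table\cite{robledo}, and completeness results exist in the continuum\cite{rossi}. For feedforward networks with a scalar output, $O(D/K)$ neurons memorize $D$ generic points of $\RR^K$\cite{baum,madden}. Entanglement\cite{paul} and Walsh spectra\cite{wang,walshness} give obstructions for feedforward networks and Boltzmann machines. The error of determinant states as a function of the number of parameters divided by $D$ has been studied numerically\cite{wurst}. We know of no earlier determination of the universal width of NNBF, even up to a constant factor.

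Lower bounds for approximation by polynomial families go back at least to Warren\cite{warren}. The general covering bound of Zhang and Kileel\cite{kileel} charges each parameter a term of order $\ln D$, which would hide the term $\ln N$ in Eq.~\eqref{eq:law}. We use instead a metric version of the linear algebra argument of R\'onyai, Babai, and Ganapathy\cite{rbg}. Our constructions combine a large table with a small addressing network, as in Lupanov's circuit synthesis\cite{lupanov}. That a weight can carry logarithmically many bits is known for threshold networks\cite{maass}, by a different mechanism.

Section~\ref{sec:exact} treats exact representation and sets up the tools used later. Section~\ref{sec:approx} states the main theorem and proves its lower bound. The matching construction is longer and is given in the Appendix. Section~\ref{sec:concl} discusses limitations and open cases.

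\section{Exact representation by NNBF states}\label{sec:exact}

\begin{theorem}\label{thm:exact}
For $1\le N<K$, we have $h^*(0)\ge D/(KN+K+1)$. Conversely, there is a fixed hidden layer of width at most
\begin{equation}
\frac{D}{KN}+\sqrt D+2KN^5
\end{equation}
with which every $\Psi\in\RR^D$ is represented exactly by a choice of output weights. In particular, $h^*(0)=(1+o(1))D/(KN)$ if $\min(N,K-N)\to\infty$.
\end{theorem}

A \emph{step neuron} is a function $\mathbf 1[b+\w^T\n>0]$ on $X$. The \emph{cost} of a scalar or matrix function on $X$ is the least number of step neurons whose span contains all its entries. Cost is subadditive. Since $X$ is finite, we may assume that $b+\w^T\n$ never vanishes. The step neuron is then the limit of $\sigma(\theta b+\theta\w^T\n)$ as $\theta\to\infty$, as in Ref.~\onlinecite{lzz}. Hence, if $\Phi$ has cost at most $h$, the vector $\detn\Phi(\n)$ lies in the closure $\overline{\MM}_h$.

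\begin{lemma}\label{lem:cost}
(a) If a function depends only on some affine forms, and these jointly take $q$ values on $X$, its cost is at most $q$.

(b) A function supported on $q$ configurations has cost at most $q$.

(c) Let $S$ be the intersection of $X$ with an affine subspace, cut into $q$ pieces by thresholds on one linear form $\w^T\n$. A function that is constant on each piece and zero outside $S$ has cost at most $q+1$.
\end{lemma}

\begin{proof}
(a) A generic combination of the forms separates the $q$ values. Use the indicators of its $q$ nonempty upper level sets.

(b) The indicator of $\n_0$ is $\mathbf 1[\n_0^T\n>N-\frac12]$.

(c) A generic combination $\ell$ of the equations of the subspace vanishes on $X$ exactly at $S$. Choose $t_0<\dots<t_q$ so that the pieces are given by $t_{i-1}<\w^T\n\le t_i$. For large $\theta$, the $q+1$ neurons $\mathbf 1[\theta\ell(\n)+\w^T\n>t_i]$ agree outside $S$. Their consecutive differences are the indicators of the pieces.
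\end{proof}

To prove Theorem~\ref{thm:exact}, we let different configurations read different entries of $\Phi$.

\begin{proof}
The $D$ amplitudes are rational functions of $h(KN+K+1)$ variables, namely the output weights and the exponentials of the hidden weights. If there are fewer than $D$ variables, the amplitudes satisfy a nontrivial polynomial equation, and $\MM_h$ is not dense. This proves the lower bound.

For the upper bound, choose $a_0,a_0'$ and the entries of $\vec a,\vec a'\in\mathbb Z^K$ independently and uniformly from $\{0,\dots,N-1\}$. Let $i(\n),j(\n)\in\{1,\dots,N\}$ be the residues of $a_0+\vec a^T\n$ and $a_0'+\vec a'^T\n$ modulo $N$. The difference of two distinct configurations has an entry $\pm1$, so the pairs $(i(\n),j(\n))$ are uniform and pairwise independent. Let $p(\n)$ be the $i(\n)$-th occupied orbital, and put
\[
X_{pm}=\{\n:\ p(\n)=p,\ j(\n)=m\}.
\]
The size of $X_{pm}$ has mean $\binom{K-1}{N-1}/N^2=D/(KN)$, and its variance is at most its mean. The $KN$ variances therefore sum to at most $D$. We can thus fix a choice with
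\[
h_1=\max_{p,m}|X_{pm}|\le D/(KN)+\sqrt D .
\]

For each class $X_{pm}$, some $h_1$ logistic neurons span all functions on it: take them close to the indicators of its points. This property follows from the nonvanishing of a minor that is analytic in the hidden weights. Almost every choice of $h_1$ neurons therefore works for all classes at once. With such a choice, there is a linear map sending $v\in\RR^D$ to a matrix function $F_v$, spanned by these neurons, such that
\[
F_v(\n)_{p(\n)j(\n)}=(-1)^{i(\n)+j(\n)}v(\n)\qquad\text{for all }\n\in X .
\]

Next, let the occupied rows of $R(\n)$ form the $N\times N$ matrix in which row $i(\n)$ and column $j(\n)$ vanish, and which becomes the identity when they are deleted. Row $p$ of $R$ can be taken to depend only on $n_1+\dots+n_p$, $\vec a^T\n$, and $\vec a'^T\n$. By Lemma~\ref{lem:cost}(a), $R$ has cost at most $K(N+1)N^4\le2KN^5$. Its occupied part has a single nonzero cofactor, so the map $G(v)(\n)=\detn[R(\n)+F_v(\n)]$ satisfies
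\[
G(v)=v+O(\|v\|^2).
\]

Fix $r>0$ such that $\|G(v)-v\|\le r/4$ on the ball $\|v\|\le r$. Replacing the step neurons of $R$ by sufficiently steep logistic neurons gives a map $\tilde G$ with $\|\tilde G(v)-v\|\le r/2$ on this ball. If $\|\Psi\|\le r/2$, then $v\mapsto\Psi+v-\tilde G(v)$ maps the ball into itself, and Brouwer's fixed point theorem gives $v$ with $\tilde G(v)=\Psi$. Rescaling one column gives every other $\Psi$.

Finally, if $\min(N,K-N)\to\infty$, then $D$ grows faster than every power of $K$, and the two bounds agree asymptotically.
\end{proof}

Remarks: Proving real surjectivity by linearizing at a point where all the determinants vanish is an idea from Wang's work on pole placement\cite{xwang}. Here the $h_1$ neurons that store the wavefunction may have random hidden weights. Only the polynomially many neurons of $R$ are designed.

\section{Approximate representation by NNBF states}\label{sec:approx}
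From now on, $N$ and $\epsilon$ may depend on $K$, and we assume that
\begin{equation}
K\to\infty,\qquad \nu_0\le N/K\le1-\nu_0,\qquad 0\le\epsilon\le\epsilon_0,\label{eq:regime}
\end{equation}
for constants $\nu_0>0$ and $\epsilon_0<1$.

\begin{theorem}\label{thm:main}
Under condition \eqref{eq:regime}, $h^*(\epsilon)=(1+o(1))\lambda(\epsilon)D/(KN)$.
\end{theorem}

The lower bound holds for all but an extremely small fraction of states.

\begin{theorem}\label{thm:random}
Assume condition \eqref{eq:regime} with $\epsilon>0$, fix $0<\gamma<1$, and let $h\le(1-\gamma)\lambda(\epsilon)D/(KN)$. For large $K$, a uniformly random unit vector $\Psi\in\RR^D$ satisfies $e_h(\Psi)\le\epsilon$ with probability at most $\epsilon^{\gamma D/2}$.
\end{theorem}

Theorems~\ref{thm:exact} and \ref{thm:random} give the lower bound in Theorem~\ref{thm:main} for $\epsilon=0$ and $\epsilon>0$, respectively. The upper bound is proved in the Appendix. For Theorem~\ref{thm:random} we need two lemmas on the trace distance $\dist(u,v)=\sqrt{1-(u^Tv)^2}$ between unit vectors, which obeys the triangle inequality.

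\begin{lemma}\label{lem:cap}
Let $k\ge2$ and $0<\delta\le1$. A uniformly random unit vector in $\RR^k$ is within trace distance $\delta$ of a given one with probability between $\delta^{k-1}/(2k)$ and $\delta^{k-1}$.
\end{lemma}

\begin{proof}
The probability is $I(\delta)/I(1)$, where $I(\delta)=\int_0^\delta t^{k-2}(1-t^2)^{-1/2}dt$. Rescaling $t$ gives $I(\delta)\le\delta^{k-1}I(1)$. Also, $I(\delta)\ge\delta^{k-1}/k$ and $I(1)\le\pi/2$.
\end{proof}

\begin{lemma}\label{lem:pack}
Suppose that $\MM_h$ contains unit vectors $v_1,\dots,v_M$ at pairwise trace distance at least $\delta\in(0,1)$. Let $P=hKN$, and let $q\ge\ln(2M)/\delta$ be an even integer. Then
\begin{equation}
M\le\binom{qN+P}{P}\,(qND+1)^{h(K+1)}.\label{eq:pack}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal T_q$ be the Chebyshev polynomial of degree $q$. Since $q$ is even,
\[
f_i(v)=\|v\|^q\,\mathcal T_q\!\left(\frac{v_i^Tv}{\|v\|\sqrt{1-\delta^2}}\right)
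\]
is a homogeneous polynomial of degree $q$ in $v$. We have $|f_i(v_j)|\le1$ for $j\ne i$, while
\[
f_i(v_i)=\cosh(q\operatorname{artanh}\delta)\ge e^{q\delta}/2\ge M .
\]
The matrix $[f_i(v_j)]$ is thus strictly diagonally dominant, and hence invertible.

Put $u_{\alpha0}=e^{-b_\alpha}$ and $u_{\alpha p}=e^{-w_{\alpha p}}$. Neuron $\alpha$ equals $1/Q_\alpha(\n)$, where $Q_\alpha(\n)=1+u_{\alpha0}\prod_pu_{\alpha p}^{n_p}$. Multiply the vector \eqref{eq:nnbf} by the positive scalar $\prod_{\n\in X}\prod_\alpha Q_\alpha(\n)^N$. The result $\hat\Psi$ is a vector of polynomials, of total degree $N$ in the $P$ output weights and of degree at most $ND$ in each of the $h(K+1)$ variables $u$.

The polynomials $f_i\circ\hat\Psi$ therefore lie in a space whose dimension is the right side of Eq.~\eqref{eq:pack}. Evaluating them at weights that represent $v_1,\dots,v_M$ gives the matrix $[f_i(v_j)]$ with its columns multiplied by positive numbers. So they are linearly independent.
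\end{proof}

We can now prove Theorem~\ref{thm:random}.

\begin{proof}
Write $\ell=\ln(1/\epsilon)$, which is bounded below by a positive constant. By monotonicity, we may take the largest allowed $h$, so that
\[
P=(1-\gamma-o(1))\,D\ell/\ln(N/\epsilon).
\]
Set $\delta=\epsilon/\ln N$ and $M=\lceil e^{(1-2\gamma/3)D\ell}\rceil$. For large $K$, the least $q$ allowed in Lemma~\ref{lem:pack} is at most $D\ell/\delta$. Hence $qN/P\le(N/\epsilon)^{1+o(1)}$, and
\[
\ln\binom{qN+P}{P}\le P\ln\left(e+\frac{eqN}{P}\right)\le(1-\gamma+o(1))D\ell .
\]
Moreover, $h(K+1)\le2P/N$ and $\ln(qND+1)=O(K+\ell)$. Since $K=O(N)$, the logarithm of the second factor in Eq.~\eqref{eq:pack} is $O(P+P\ell/N)=o(D\ell)$. Thus Eq.~\eqref{eq:pack} fails for large $K$.

It follows that a maximal $\delta$-separated set of unit vectors in $\MM_h$ has fewer than $M$ elements. Every normalized $\Psi$ with $e_h(\Psi)\le\epsilon$ is within trace distance $\epsilon+\delta$ of one of them. By Lemma~\ref{lem:cap}, this has probability at most
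\[
M(\epsilon+\delta)^{D-1}\le\exp\left(-\tfrac23\gamma D\ell+\ell+1+D/\ln N\right)\le e^{-\gamma D\ell/2}.\qedhere
\]
\end{proof}

Remarks: Suppose that the network has $(\rho+o(1))D$ parameters, with $0<\rho<1$ fixed. Taking $\epsilon$ to be a power of $N$ in Theorems~\ref{thm:main} and \ref{thm:random} shows that the best infidelity is
\begin{equation}
e_h(\Psi)^2=N^{-2\rho/(1-\rho)+o(1)},
\end{equation}
both for the worst state and, with high probability, for a random one. With half as many parameters as amplitudes, it is $N^{-2+o(1)}$. By comparison, a configuration interaction expansion in a fixed half of the configurations has mean infidelity $1/2$ on random states.

\section{Conclusion}\label{sec:concl}
We have found the asymptotically optimal width of real, single-determinant NNBF with one logistic hidden layer, in the regime \eqref{eq:regime}. The bound of one neuron per configuration\cite{lzz} can be improved by a factor of $(1+o(1))KN/\lambda(\epsilon)$, and by no more.

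These results concern worst-case and random states. They give no lower bound for the ground state of a particular Hamiltonian. The constructions use weights of very different magnitudes, and we do not claim that variational optimization would find them. It remains open whether the gain of $\ln N$ survives with weights of moderate size. The optimal width at $\epsilon>0$ in the dilute regime $N\ll K$ is also left open.

\section*{Appendix: Proof of the upper bound in Theorem~\ref{thm:main}}
The configurations will be divided into blocks, and each block will receive one neuron, that is, one $K\times N$ table of weights. Each configuration reads one diagonal of its table. A table entry then carries information in two ways. Its approximate value determines which small set of configurations it serves, among about $N$ candidates. Its offset from that value supplies a real coefficient.

\subsection{Reduction to sparse dictionaries}
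A finite set $\DD\subset\RR^g$ is a \emph{$(g,s,\epsilon)$-dictionary} if every $v\in\RR^g$ is within $\epsilon\|v\|$ of a linear combination of $s$ elements of $\DD$, with repetitions allowed. See Ref.~\onlinecite{tarokh} for general bounds on such sparse representations.

\begin{theorem}\label{thm:dict}
Assume condition \eqref{eq:regime}, and fix an even $s\ge2$ and $0<\gamma<1$. Suppose that for each large $K$ there is a $(g,s,\epsilon)$-dictionary $\DD$ with $g\le K$ and $|\DD|\le K^{1-\gamma}$. Then
\[
h^*(\epsilon)\le(1+o(1))\,\frac sg\,\frac{D}{KN}.
\]
\end{theorem}

We apply this to two dictionaries. The first is the classical random covering of a sphere\cite{rogers}, and the second is an expansion in digits.

\begin{lemma}\label{lem:dict}
Let $0<\epsilon<1$.

(a) For $k\ge2$, there is a $(2k,2,\epsilon)$-dictionary of size at most $40k^3\epsilon^{-k}$.

(b) For fixed integers $u,k\ge1$, there is a $(u+k,u+1,\epsilon)$-dictionary of size $O(\epsilon^{-k/u})$.
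\end{lemma}

\begin{proof}
(a) The unit sphere in $\RR^k$ has an $(\epsilon/k)$-net with at most $(3k/\epsilon)^k\le e^{3k^2/\epsilon}$ points. By Lemma~\ref{lem:cap}, a random unit vector is within trace distance $\epsilon(1-1/k)$ of a given net point with probability at least $\epsilon^{k-1}/(6k)$. By a union bound, some $\lfloor20k^3\epsilon^{-k}\rfloor$ unit vectors cover the whole net in this sense. They form a $(k,1,\epsilon)$-dictionary. Use one copy in each half of $\RR^{2k}$.

(b) Let $B=(2\sqrt k/\epsilon)^{1/u}$, and let $e_1,\dots,e_u$ be the standard basis of $\RR^u$. Take the vector $(\sum_ie_i,0)$ and all vectors $(e_i,B^{-i}m)$ with $m\in\mathbb Z^k$ and $\|m\|_\infty\le2B$. Given a unit vector $v=(v',v'')\in\RR^u\times\RR^k$, put $\beta_i=v_i'+2\in[1,3]$ and $\rho_0=v''$. Let $m_i$ be a nearest integer vector to $B^i\rho_{i-1}/\beta_i$, and put $\rho_i=\rho_{i-1}-\beta_iB^{-i}m_i$. By induction, $\|\rho_i\|_\infty\le\frac32B^{-i}$ and $\|m_i\|_\infty\le2B$. Finally,
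\[
v-\sum_i\beta_i(e_i,B^{-i}m_i)+2\Big(\sum_ie_i,0\Big)=(0,\rho_u),
\]
which has norm at most $\epsilon$.
\end{proof}

These two results imply the upper bound in Theorem~\ref{thm:main}. Put $x=\ln(1/\epsilon)/\ln N$, so that $\lambda=x/(1+x)$. By passing to subsequences, we may assume that $x\to x_\infty\in[0,\infty]$.
\begin{enumerate}
\item If $x_\infty=\infty$, use the standard basis of $\RR^2$, with $g=s=2$. This includes $\epsilon=0$.
\item If $0<x_\infty<\infty$, use Lemma~\ref{lem:dict}(b) with a large odd $u$ and $k=\lfloor(1-2\gamma)u/x_\infty\rfloor$. The size is at most $K^{1-\gamma}$ for large $K$. The ratio $s/g=(u+1)/(u+k)$ approaches $x_\infty/(1+x_\infty)$ as $u\to\infty$ and $\gamma\to0$.
\item If $x_\infty=0$, use Lemma~\ref{lem:dict}(a) with $k=\lfloor(1-2\gamma)/x\rfloor=O(\ln K)$. The size is again at most $K^{1-\gamma}$ for large $K$, and $s/g=(1+o(1))\lambda/(1-2\gamma)$. Let $\gamma\to0$.
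\end{enumerate}

The rest of the Appendix proves Theorem~\ref{thm:dict}. Write $\nu=N/K$. A quantity is \emph{negligible} if it is at most $De^{-K^c}$ for some constant $c>0$ and all large $K$. A negligible number of neurons does not affect the claimed bound.

\subsection{Partition of the configurations into blocks}
Fix a large constant $T_0>3+1/\nu_0$, on which implicit constants may depend. Put $W=gKN/s$, and define integers $L,T$ and a number $\kappa$ by
\[
T_0\le W/2^L<2T_0,\qquad T=\lfloor W/2^L-1-1/\nu\rfloor,\qquad \kappa=\frac1{T+1/\nu}.
\]
Then $L=\Theta(\ln K)$, $2\le T\le2T_0$, and
\begin{equation}
T2^L\ge\Big(1-\frac{2+1/\nu_0}{T_0}\Big)W,\qquad
\kappa W\ge\Big(1+\frac1{2T_0}\Big)2^L.\label{eq:sizes}
\end{equation}

Write $\n=(z,y)$, where the \emph{address} $z$ consists of the first $K_0=2\lfloor\sqrt K\rfloor$ occupations. We identify $y$ with its set of occupied orbitals. Split the address orbitals into pairs. If $z$ has at least $L$ singly occupied pairs, its \emph{chunk} is the set of $2^L$ addresses obtained by moving electrons within the first $L$ such pairs. Distinct chunks are disjoint. Each chunk has a fixed positive electron number and is defined by affine equations.

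Only a negligible number of configurations have an address in no chunk. Indeed, for independent occupations of mean $\nu$, Hoeffding's inequality bounds the probability of this event by $e^{-\Omega(\sqrt K)}$. Conditioning on $N$ electrons, the most likely total, increases it by a factor of at most $K+1$.

Fix a chunk $Z$, and let $Y$ be the set of $y$ that complete it to $N$ electrons. Then $|Y|=e^{\Omega(K)}$. Call $(y,y')\in Y^2$ \emph{typical} if, for every interval $I\subset\{K_0+1,\dots,K\}$,
\begin{equation}
\big||y\cap I|-\nu|I|\big|\le K^{2/3},\qquad
\big||y\cap y'\cap I|-\nu^2|I|\big|\le K^{2/3}.\label{eq:typ}
\end{equation}
The filling of $y$ is $\nu+O(K^{-1/2})$. The same conditioning argument, with a union bound over $I$, shows that at most $\xi^2|Y|^2$ pairs are atypical, where $\xi=e^{-cK^{1/3}}$ for a constant $c>0$.

Choose $\w$ uniformly in $[0,1]^{K-K_0}$ and put $\Delta=1/(\xi|Y|)$. For $y\ne y'$, the probability that $|\w^T(y-y')|\le\Delta$ is at most $2\Delta$. So we can fix $\w$ such that $\w^Ty$ is injective on $Y$, and at most $2\xi|Y|$ atypical pairs of distinct elements are this close. Sort $Y$ by $\w^Ty$ and cut it into runs of $T$ consecutive elements, leaving fewer than $T$ over. At most $K/\Delta=K\xi|Y|$ runs have diameter above $\Delta$. Hence, in all but $(K+2)\xi|Y|$ runs, every ordered pair of distinct elements is typical.

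For each run $\{y_1,\dots,y_T\}$ with this property, call $Z\times\{y_1,\dots,y_T\}$ a \emph{block}. Do this for every chunk. The number of configurations outside the blocks is negligible. By Lemma~\ref{lem:cost}(c), applied to each chunk, a matrix function that is constant on each block and zero elsewhere has cost at most
\begin{equation}
D/(T2^L)+2^{K_0+1}.\label{eq:tablecost}
\end{equation}

A configuration can read only its occupied rows. The next lemma shows that the members of a block can nevertheless share out nearly all the rows.

\begin{lemma}\label{lem:share}
For each block, there are disjoint sets $O_i\subset y_i$, $1\le i\le T$, such that $|O_i\cap I|\ge\kappa|I|-O(K^{2/3})$ for every interval $I\subset\{K_0+1,\dots,K\}$.
\end{lemma}

\begin{proof}
Classify the orbitals $p$ by the set $\{i:p\in y_i\}$, and let $m_p$ be its size. Within each class with $m_p>0$, deal the orbitals in increasing order, cyclically, to the indices in this set. Then
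\[
|O_i\cap I|\ge\sum_{p\in y_i\cap I}\frac1{m_p}-2^T .
\]
Let $\mu=1+T\nu$. By Eq.~\eqref{eq:typ},
\[
\sum_{p\in y_i\cap I}m_p=\sum_{j=1}^T|y_i\cap y_j\cap I|\le\nu\mu|I|+TK^{2/3}.
\]
Now use $1/m_p\ge2/\mu-m_p/\mu^2$, $|y_i\cap I|\ge\nu|I|-K^{2/3}$, and $\nu/\mu=\kappa$.
\end{proof}

\subsection{Allocation of table entries}
Diagonal $d$ of a table consists of the positions $(p,p-d)$ with $p$ in the interval
\[
I_d=\{p:\ K_0<p\le K,\ 1\le p-d\le N\}.
\]
At most $2K$ of these intervals are nonempty, and their lengths sum to $(K-K_0)N$.

Divide each chunk into $\lceil2^L/g\rceil$ \emph{groups} of at most $g$ addresses. Assign each group $\Gamma$ to a diagonal $d(\Gamma)$, so that each diagonal in use receives at most
\begin{equation}
(\kappa|I_d|-K/\ln K)/s\label{eq:load}
\end{equation}
groups of that chunk. This is possible for large $K$. The integer parts of these numbers sum to at least $(1-o(1))\kappa W/g$, which exceeds $\lceil2^L/g\rceil$ by Eq.~\eqref{eq:sizes} and $2^L/g\to\infty$.

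A \emph{segment} is a subset $G=\Gamma\times\{y_i\}$ of a block. Regard the elements of $\DD$ as functions on $\Gamma$, dropping surplus coordinates if $|\Gamma|<g$. Now let the normalized target $\Psi$ be given. For every segment $G$, fix $s$ elements of $\DD$ and a linear combination of them that approximates $\Psi|_G$ with error at most $\epsilon\|\Psi|_G\|$.

Next, for every group $\Gamma$ and every $p\in I_{d(\Gamma)}$, draw a \emph{label} $r_{\Gamma,p}\in\DD$ independently and uniformly. For each block and each $i$, go through the groups in a fixed order. For $G=\Gamma\times\{y_i\}$ and $d=d(\Gamma)$, try to reserve $s$ free positions $(p,p-d)$ in the table of the block, with $p\in O_i\cap I_d$, whose labels $r_{\Gamma,p}$ are the $s$ elements fixed for $G$. If this is impossible, reserve nothing.

By Lemma~\ref{lem:share} and Eq.~\eqref{eq:load}, at least $K/(2\ln K)$ of these positions are free at every step. Which ones are free depends only on the labels of earlier groups. Split them into $s$ nearly equal parts and seek one required label in each part. The step then fails with probability at most
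\[
s\exp\Big(-\frac{K}{3s|\DD|\ln K}\Big)\le s\exp\Big(-\frac{K^\gamma}{3s\ln K}\Big).
\]
We can therefore fix the labels so that the failed segments contain a negligible number of configurations, with a bound independent of $\Psi$. Call the other segments \emph{stored}.

Let $S_G$ be the set of $s$ rows reserved for a stored segment $G$. Since the sets $O_i$ are disjoint, no position of a table is reserved twice. The approximation fixed on $G$ has the form
\begin{equation}
\tilde\Psi(z,y_i)=\sum_{p\in S_G}\beta_{G,p}\,r_{\Gamma,p}(z),\qquad z\in\Gamma.\label{eq:tilde}
\end{equation}
Put $\tilde\Psi=\Psi$ outside the stored segments. Then $\|\tilde\Psi-\Psi\|\le\epsilon$, and it remains to show that $\tilde\Psi$ is a limit of NNBF states of the claimed width.

\subsection{Reading one diagonal with a determinant}
Number the groups by distinct positive integers $\iota(\Gamma)$. For $\n=(z,y)$ with $z\in\Gamma$, write
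\[
d=d(\Gamma),\qquad J=y\cap I_d,\qquad r_p=r_{\Gamma,p}(z),\qquad
a(\n)=\iota(\Gamma)+\sum_{p>K_0}2^{-p}n_p .
\]
On each segment $G$, the function $a$ has a constant value $a_G\ge1$. Different segments have different values.

\begin{lemma}\label{lem:read}
There is an $h$, exceeding $D/(T2^L)$ by a negligible amount, with the following property. Let $t(\n)$ be any $K\times N$ matrix function that is constant on each block, zero outside the blocks, and zero in the address rows. Put $x_p=t_{p,p-d}(\n)-a(\n)$ for $p\in J$. Then $\overline{\MM}_h$ contains every vector that equals
\begin{equation}
f(\n)=\varsigma_G\Big[\prod_{p\in J}x_p+\sum_{p\in J}r_p\prod_{p'\in J\setminus\{p\}}x_{p'}\Big]\label{eq:f}
\end{equation}
on each stored segment $G$. The signs $\varsigma_G=\pm1$ do not depend on $t$.
\end{lemma}

The proof scales the table so that a minor reduces to its diagonal term. This is the degeneration behind the diagonal term order for maximal minors\cite{sturmfels}.

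\begin{proof}
For an address in a chunk, define a $K\times N$ matrix $R(\n)$ as follows. For $p\in I_d$, put
\[
R_{pm}=r_p-a(\n)\,\delta_{m,p-d}.
\]
For $p\notin I_d$, put $R_{pm}=1$ if $m+d\notin J$ and
\[
\#\{p'\le p:\ p'\notin I_d,\ n_{p'}=1\}=\#\{1\le m'\le m:\ m'+d\notin J\},
\]
and put $R_{pm}=0$ otherwise. The $N-|J|$ occupied rows outside $I_d$ are thus unit vectors, matched in order with the columns outside $J-d$.

Let $E(\n)=2d\sum_pp\,n_p-Nd^2-dN(N+1)$. For $\tau>0$, put $\chi_p=\tau^{-E(\n)}$ if $p$ is the first occupied orbital, which is an address orbital, and $\chi_p=1$ otherwise. Define
\begin{equation}
\Phi_\tau(\n)_{pm}=\tau^{(p-m)^2}t_{pm}(\n)+\tau^{2d(p-m)-d^2}\chi_pR_{pm}(\n),\label{eq:phi}
\end{equation}
with the second term set to zero if $z$ lies in no chunk.

The first term has cost at most \eqref{eq:tablecost}. Each entry of the second term is a sum of $O(K^2)$ functions, obtained by separating the values of $d$ and the terms of $a(\n)$. Each of these functions depends only on $z$ and on at most four affine forms with values in $\{0,\dots,K^2\}$: one occupation number, the two counts above, and $\sum_pp\,n_p$. By Lemma~\ref{lem:cost}(a), the second term has cost at most $2^{K_0}K^{O(1)}$. This is negligible, because $D=e^{\Omega(K)}$. By Lemma~\ref{lem:cost}(b), a further negligible cost lets us replace $\Phi_\tau$ by arbitrary matrices outside the stored segments, and so prescribe the amplitudes there. These bounds do not depend on $\tau$ or $t$. Let $h$ be their sum, rounded up.

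Now let $\n$ lie in a stored segment. We use the identity
\[
(p-m)^2=(p-m-d)^2+2d(p-m)-d^2
\]
to extract $\tau^{2dp-d^2}$ from each occupied row $p$ and $\tau^{-2dm}$ from each column $m$. These factors multiply to $\tau^{E(\n)}$. The first occupied row of $t$ vanishes, so $\tau^{-E(\n)}$ can be extracted from that row. Therefore
\[
\detn\Phi_\tau(\n)=\detn\big[\tau^{(p-m-d)^2}t_{pm}+R_{pm}\big]
\longrightarrow\detn\big[t_{pm}\delta_{m,p-d}+R_{pm}\big]\qquad(\tau\to0).
\]
In the limit, $t$ contributes nothing to the rows outside $I_d$. Expanding along these unit rows leaves
\[
\pm\det[x_p\delta_{pp'}+r_p]_{p,p'\in J}.
\]
The address rows come first and their number is $N-|y|$, so the sign depends only on $y$ and $d$. The remaining matrix is a diagonal matrix plus one of rank at most one, and its determinant is the bracket in Eq.~\eqref{eq:f}. Since $\overline{\MM}_h$ is closed, the lemma follows.
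\end{proof}

\subsection{Proof of Theorem~\ref{thm:dict}}
We show that $\tilde\Psi\in\overline{\MM}_h$ for the $h$ of Lemma~\ref{lem:read}. By closedness, we may assume that all $\beta_{G,p}$ in Eq.~\eqref{eq:tilde} are nonzero. At the positions reserved for a stored segment $G$, put
\[
t_{p,p-d}=a_G+\eta\,\mu_G/\beta_{G,p},\qquad p\in S_G,
\]
where $\eta>0$ is small and $\mu_G$ is chosen below. Set all other entries to zero.

On $G$, the set $J\supset S_G$ and the numbers $x_p$ are constant. For $p\in S_G$, we have $x_p=\eta\mu_G/\beta_{G,p}$. For $p\in J\setminus S_G$, the limit of $x_p$ as $\eta\to0$ is either $-a_G$ or $a_{G'}-a_G$ for another segment $G'$. The product $\Pi_G$ of these limits is nonzero and does not depend on any of the numbers $\mu_{G'}$. The terms of order $\eta^{s-1}$ in Eq.~\eqref{eq:f} are those that omit one factor from $S_G$. Hence, on $G$,
\[
f(\n)=\eta^{s-1}\,\frac{\varsigma_G\Pi_G\,\mu_G^{s-1}}{\prod_{p\in S_G}\beta_{G,p}}\,\tilde\Psi(\n)+O(\eta^s).
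\]
Since $s-1$ is odd, a real $\mu_G$ makes the fraction equal to $1$.

Prescribe the amplitudes $\eta^{s-1}\Psi(\n)$ outside the stored segments. By Lemma~\ref{lem:read}, the resulting vector lies in $\overline{\MM}_h$, and so does its multiple by $\eta^{1-s}$. Letting $\eta\to0$ gives $\tilde\Psi\in\overline{\MM}_h$, and thus $e_h(\Psi)\le\epsilon$. The bound on $h$ is independent of $\Psi$, so Eq.~\eqref{eq:sizes} gives
\[
h^*(\epsilon)\le(1+o(1))\Big(1-\frac{2+1/\nu_0}{T_0}\Big)^{-1}\frac sg\,\frac{D}{KN}.
\]
As $T_0$ is arbitrarily large, this proves Theorem~\ref{thm:dict} and completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

Remarks: The Appendix uses $\sigma$ only through its limits $0$ and $1$ at $\mp\infty$. The upper bound in Theorem~\ref{thm:main} therefore holds for every activation function allowed for NNBF in Ref.~\onlinecite{lzz}. The lower bounds use the logistic form.

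\end{document}
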